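# Exact Rates of Convergence for Functional Partially Linear Support Vector Machines under Perfect Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the support vector machine with a functional predictor and a high-dimensional linear part when the two classes are mutually singular Gaussian laws. The hinge risk then has no minimizer, and we assume that the formal slope has a source exponent $r\in(-1,-1/2)$. If the linear part has bounded signal, the best tuning gives misclassification probability $n^{-1/(2+2r)^2+o_p(1)}$, which is always faster than $1/n$. Given the ridge penalty on the slope, no convex nonincreasing loss and no convex penalty on the linear part improves this exponent, although least squares has stretched-exponential error. We also determine the effect of the linear part. Left unpenalized, informative covariates increase the error by an explicit factor. The lower bound rests on an alignment property of dual solutions, proved by reverse hypercontractivity.

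**Keywords:** Convergence rate; Perfect classification; Reverse hypercontractivity; Source condition; Support vector classification.

## 1. Introduction

A support vector machine (SVM) is determined by the observations that it finds hardest to classify. We examine what this costs when one predictor is a curve that identifies the label without error. Given i.i.d. observations $(X_i,\mathbf z_i,y_i)\in L^2([0,1])\times\mathbb R^p\times\{-1,1\}$, the functional partially linear SVM of Zhang, Zhao and Lian (2022) is

$$
(\widehat f,\widehat\beta)\in\arg\min_{f,\beta}\ \frac1n\sum_{i=1}^n h\big(y_i(\langle X_i,f\rangle+\mathbf z_i^{\mathrm T}\beta)\big)+\lambda_1\|f\|^2+\lambda_2\|\beta\|_1,\tag{1}
$$

where $h(x)=(1-x)_+$. Their rates assume a source condition $\|\Gamma^{-r}f_0\|\le C$ with $r\ge0$, and they leave the case $f_0\notin L^2$ open. In their Gaussian example, $f_0$ is proportional to $\Gamma^{-1}\mu$, where $\pm\mu$ are the class means.

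If $r$ falls below $-1/2$ in that example, the Bayes error becomes zero. This is the perfect classification phenomenon of Delaigle and Hall (2012), which Berrendero et al. (2018) identified with singularity of the class laws. We ask how fast the error of (1) then tends to zero, and what the scalar covariates contribute.

We know of no earlier rate for the SVM in this regime. Kraus and Stefanucci (2019) prove consistency of regularized discriminant rules. The exponential bound of Wakayama and Imaizumi (2021) concerns nonlinear kernel rules and excludes Gaussian processes. For SVMs, Steinwart and Scovel (2007) obtain rates up to $1/n$, while Zhang (2000) and Cabannes and Vigogna (2023) obtain exponential rates under other distributional assumptions. The Gaussian mixture bounds of Cao et al. (2021), Minsker et al. (2025) and Tsigler et al. (2025) treat least squares, or the SVM when it coincides with least squares. With $\kappa=1/(2+2r)>1$, our results are as follows.

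- **We find the exact exponent of (1).** For a linear part of bounded strength, the best rate is $n^{-\kappa^2+o_p(1)}$. No capacity condition is needed, and $p$ may exceed every power of $n$.

- **The linear part has a cost even when it is estimated accurately.** Adding unpenalized independent covariates of Mahalanobis signal $\gamma$ multiplies the error by $\exp\{\kappa(\kappa-1)\gamma^2\}$. With a lasso penalty the factor can be below one, but never below $\exp(-\gamma^2/4)$.

- **The exponent is optimal among all convex nonincreasing losses,** including the logistic, exponential and squared hinge losses. The lower bound allows any $p$ and any convex penalty on $\beta$. It remains sharp when $\gamma^2$ is of order $\log n$.

For instance, let $X$ be a Brownian motion plus a jump of size $y$ at time $1/2$. The best SVM has error $n^{-4+o_p(1)}$, and the loss $(1-x)_+^2$ cannot improve on this. The loss $(1-x)^2$ gives $\exp\{-(1+o_p(1))\sqrt n/2\}$.

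Several ideas behind the analysis are known. Gaussian samples fill a multiple of the Cameron–Martin ball (Goodman, 1988). The deterministic program that arises in Section 2 is of the type proposed by Nath and Bhattacharyya (2007). In proportional asymptotics, margin classifiers behave like noisy ridge discriminant rules (Huang and Yang, 2021), and least squares can be the best loss (Mai and Liao, 2019).

Section 2 gives the exponent and Section 3 the finer result on the linear part. Section 4 proves the lower bound, whose assumption is examined in Section 5. Section 6 concludes with the reproducing kernel Hilbert space (RKHS) version.

## 2. Functional classification in the singular case with a high-dimensional linear part

Throughout, $\Gamma$ is the within-class covariance operator, $\|f\|_\Gamma=\|\Gamma^{1/2}f\|$, $\|\beta\|_\Omega^2=\beta^{\mathrm T}\Omega\beta$, and $C$ is a generic constant. Our assumptions are the following.

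**(A1)** For some $\mathbf g_0\in(L^2)^p$, the variables $U=yX\sim N(\mu,\Gamma)$ and $Z=y(\mathbf z-\langle X,\mathbf g_0\rangle)\sim N(\nu,\Omega)$ are independent. The pair $(\mu,\Gamma)$ does not depend on $n$. Moreover, $\Gamma=\sum_js_je_j\otimes e_j$ for an orthonormal basis $\{e_j\}$, with $s_j>0$ and $\sum_j s_j<\infty$.

**(A2)** With $\mu_j=\langle\mu,e_j\rangle$, there are $r\in(-1,-1/2)$ and $c_\mu>0$ such that
$$\mathcal M(t):=\sum_{j:s_j\le t}\mu_j^2\sim c_\mu t^{2+2r}\qquad(t\to0).$$

**(A3)** $\Omega$ is positive definite, $\max_j\Omega_{jj}\le C$, and $\|\mathbf g_0^{\mathrm T}\beta\|\le C\|\beta\|_\Omega$ for all $\beta$. With $\gamma^2=\nu^{\mathrm T}\Omega^{-1}\nu$, we have $\gamma^2/(2\log n)\to\rho\in[0,\infty)$.

**(A4)** $\log(1/\lambda_1)/\log n\to b\in(0,\infty]$. Either $p\le n^{o(1)}$, or $\log p\le n^{o(1)}$ and $\lambda_2\ge\lambda_1n^{-o(1)}$.

Assumption (A1) describes Gaussian classes with opposite means and a common covariance, and $\mathbf g_0$ is the within-class regression of $\mathbf z$ on $X$. Under (A2), the formal slope $f_0=\Gamma^{-1}\mu$ satisfies $\|\Gamma^{-r'}f_0\|<\infty$ exactly when $r'<r$. We put $\omega=2+2r\in(0,1)$, so that $\kappa=1/\omega$. In the Brownian example, $\mu_j^2=s_j=\{(j-1/2)\pi\}^{-2}$, which gives $r=-3/4$ and $\kappa=2$.

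Identify $(f,\beta)$ with $\theta=(\bar f,\beta)$, where $\bar f=f+\mathbf g_0^{\mathrm T}\beta$. The margin is then $\langle W,\theta\rangle$, where $W=(U,Z)$ has covariance $\Sigma=\mathrm{diag}(\Gamma,\Omega)$. Its mean and variance are
$$m(\theta)=\langle\mu,\bar f\rangle+\nu^{\mathrm T}\beta,\qquad\sigma(\theta)^2=\|\bar f\|_\Gamma^2+\|\beta\|_\Omega^2 .$$
The misclassification probability is $\mathrm{err}(\theta)=\Phi(-S(\theta))$, where $S=m/\sigma$ and $S(0)=0$. We write $S(f)$ when $\beta=0$. The empirical and population hinge risks are $R_n$ and $R$.

The SVM will be compared with a ridge–lasso discriminant rule. For $t>0$ and $\eta\ge0$, define
$$f_t=(\Gamma+t)^{-1}\mu,\qquad A(t)=\langle\mu,f_t\rangle,\qquad B(t)=\|f_t\|_\Gamma^2,$$
$$\beta_\eta=\arg\min_\beta\ \tfrac12\|\beta\|_\Omega^2-\nu^{\mathrm T}\beta+\eta\|\beta\|_1 .$$
The function $B$ is a decreasing bijection of $(0,\infty)$, and $\beta_0=\Omega^{-1}\nu$. For some $\zeta$ with $\|\zeta\|_\infty\le1$ and $\zeta^{\mathrm T}\beta_\eta=\|\beta_\eta\|_1$,
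$$\mu=\Gamma f_t+tf_t,\qquad \nu=\Omega\beta_\eta+\eta\zeta.\tag{2}$$
In particular, $\|\beta_\eta\|_\Omega^2\le\nu^{\mathrm T}\beta_\eta\le\gamma^2$.

Let $b_1=\min(b,1)$ and $\tau^2=2b_1\log n$. For $\eta=\eta_n$ with $\|\beta_\eta\|_\Omega<\tau$, define $t_n$ and $c_n$, and parametrize $\lambda_2$, by
$$B(t_n)+\|\beta_\eta\|_\Omega^2=\tau^2,\qquad \frac1{c_n}=t_n\|f_{t_n}\|^2+\eta\|\beta_\eta\|_1,\qquad\lambda_2=\frac{2c_n\eta}{t_n}\lambda_1.\tag{3}$$

**Theorem 1** *Assume (A1)–(A4) and (3). Suppose that $\nu^{\mathrm T}\beta_\eta/\tau^2\to\rho_1$ and $\|\beta_\eta\|_\Omega^2/\tau^2\to\rho_2<1$. Then any solution of (1) satisfies*
$$\mathrm{err}(\widehat\theta)=n^{-b_1\{\kappa(1-\rho_2)+\rho_1\}^2+o_p(1)}.$$
*If $\rho=0$, then $\mathrm{err}(\widehat\theta)=n^{-b_1\kappa^2+o_p(1)}$ for every $\lambda_2\ge0$ allowed by (A4).*

The proof shows that $\widehat\theta$ is close to $c_n(f_{t_n},\beta_\eta)$. Thus the effective ridge parameter is a power of $1/\log n$, however small $\lambda_1$ is. For $\lambda_2=0$, $b\ge1$ and $\rho<1$, the exponent is $\{\kappa-(\kappa-1)\rho\}^2$. It falls from $\kappa^2$ to $1$ as the covariates become more informative.

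Two lemmas precede the proof.

**Lemma 1** *If $F$ is a rational function with no pole in $[0,\infty)$ and $F(\infty)=0$, then*
$$t^{-\omega}\sum_j\mu_j^2F(s_j/t)\to c_\mu\omega\int_0^\infty x^{\omega-1}F(x)\,dx\qquad(t\to0).$$
*Consequently, for some $c_A>0$,*
$$A(t)\sim c_At^{\omega-1},\quad B\sim\omega A,\quad -tA'=t\|f_t\|^2\sim(1-\omega)A,\quad -tB'\sim(1-\omega)B.$$

**Proof of Lemma 1.** The sum equals $-\int_0^\infty\mathcal M(tx)F'(x)\,dx$. We have $\mathcal M(u)\le Cu^\omega$ for all $u>0$ and $|F'(x)|\le C(1+x)^{-2}$. Dominated convergence and integration by parts give the limit.

The choices $F=1/(1+x)$, $x/(1+x)^2$ and $2x/(1+x)^3$ give the sums $tA$, $tB$ and $-t^2B'$. The corresponding beta integrals are in the ratio $1:\omega:\omega(1-\omega)$. Finally, $-tA'=A-B$. □

Let $\tau_N\sim\sqrt{2\log N}$ be the expected maximum of $N$ independent standard normal variables.

**Lemma 2** *Let $2\le N\le n$ and $k=\lfloor n/N\rfloor$. For a norm $\|\cdot\|_*$, let $D=E\sup_{\|\theta\|_*\le1}\langle W-EW,\theta\rangle$. There is a random variable $\Xi\ge0$ with $E\Xi\le CD\sqrt{\log n/k}$ such that, for all $\theta$,*
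$$m(\theta)-\tau_N\sigma(\theta)\ge1-2NR_n(\theta)-\Xi\|\theta\|_* .$$

**Proof of Lemma 2.** Take $k$ disjoint blocks $I$ of $N$ indices, and put
$$Y(\theta)=\frac1k\sum_I\max_{i\in I}\langle EW-W_i,\theta\rangle.$$
Keeping only the largest loss in each block gives $(n/k)R_n(\theta)\ge1-m(\theta)+Y(\theta)$. Also $n/k\le2N$ and $EY(\theta)=\tau_N\sigma(\theta)$.

A block maximum changes by at most $\max_{i\in I}|\langle W_i-EW,\theta-\theta'\rangle|$ between $\theta$ and $\theta'$. By independence of the blocks, the increments of $EY-Y$ have $\psi_2$-norm at most $C\sqrt{\log n/k}\,\sigma(\theta-\theta')$.

We now use Talagrand's comparison theorem (Vershynin, 2018, Section 8.6). If the $\psi_2$-increments of a centered process are at most $K$ times the $L^2$-increments of a centered Gaussian process, its expected supremum is at most $CK$ times that of the Gaussian process. This bounds the mean of $\Xi=\sup_{\|\theta\|_*\le1}(EY-Y)(\theta)$. Positive homogeneity extends the bound to all $\theta$. □

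**Proof of Theorem 1.** Write $t=t_n$, $c=c_n$ and $\theta^*=(f_t,\beta_\eta)$. By (2) and (3), $\sigma(\theta^*)=\tau$ and $m(\theta^*)=\tau^2+1/c$. By Lemma 1,
$$t\asymp\tau^{-2/(1-\omega)},\qquad \frac1{c\tau^2}\to(\kappa-1)(1-\rho_2)+\rho_1-\rho_2>0.\tag{4}$$
The objective in (1) is $R_n+\Lambda J$, where
$$\Lambda=\frac{2c\lambda_1}{t}=\lambda_1n^{o(1)},\qquad J(\theta)=\frac t{2c}\|f\|^2+\eta\|\beta\|_1 .$$
Define $\bar J$ in the same way with $\bar f$ in place of $f$. Then $\bar J(c\theta^*)\le1$, and (A3) gives
$$|J(\theta)^{1/2}-\bar J(\theta)^{1/2}|\le C\sqrt t\,\tau\sigma(\theta).\tag{5}$$
Below, $\widehat\theta=(\bar f,\beta)$, $m=m(\widehat\theta)$ and $\sigma=\sigma(\widehat\theta)$.

*Step 1: the basic inequality.* Fix $\epsilon>0$ and let $\theta_\epsilon=(1+\epsilon)c\theta^*$. By (4),
$$u:=\frac{m(\theta_\epsilon)-1}{\sigma(\theta_\epsilon)}\ge(1+\epsilon')\tau$$
for some constant $\epsilon'>0$. Both $R(\theta_\epsilon)$ and $P(\langle W,\theta_\epsilon\rangle<1)$ are eventually at most $e^{-u^2/2}$.

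If $b\le1$, Markov's inequality gives $R_n(\theta_\epsilon)=o_p(\Lambda)$. If $b>1$, a union bound gives $R_n(\theta_\epsilon)=0$ with probability tending to one. Comparing $\widehat\theta$ with $\theta_\epsilon$ and letting $\epsilon\to0$, we obtain
$$R_n(\widehat\theta)/\Lambda+J(\widehat\theta)\le\bar J(c\theta^*)+o_p(1).\tag{6}$$

*Step 2: a population constraint.* Apply Lemma 2 with $N=\lfloor n^{b_1-\epsilon}\rfloor$. Use the norm $\|\bar f\|+\|\beta\|_\Omega$ in the first case of (A4). Use $\|\bar f\|+\|\beta\|_1$ in the second case, where $\eta\ge n^{-o(1)}$.

In both cases $D\le n^{o(1)}$. By (6), $NR_n(\widehat\theta)=o_p(1)$, and $\|\widehat\theta\|_*\le n^{o(1)}(1+\sigma)$ with probability tending to one. Since $k\ge n^\epsilon/2$ and $\epsilon$ is arbitrary,
$$m-\tau\sigma\ge1-o_p(1)(1+\tau\sigma).\tag{7}$$

*Step 3: the scale is bounded.* Fix $M>1$ and use (2) at $Mt$. Since $\|f_{Mt}\|\le\|f_t\|$ and $ct\|f_t\|^2\le1$,
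$$
\begin{aligned}
m&\le\{B(Mt)^{1/2}+\|\beta_\eta\|_\Omega\}\sigma+M\{2\bar J(\widehat\theta)\}^{1/2}+\eta\|\beta\|_1\\
&\le\{M^{(\omega-1)/2}+\sqrt{\rho_2}+o(1)\}\tau\sigma+O_p(1).
\end{aligned}
$$
The second line uses (5), (6) and Lemma 1. For large $M$ the coefficient of $\tau\sigma$ is below one. Hence (7) implies $\tau\sigma=O_p(1)$, and (5) gives $\bar J(\widehat\theta)=J(\widehat\theta)+o_p(1)$.

*Step 4: identifying the solution.* Expand the square in $\bar J$, and use $\|\beta\|_1\ge\zeta^{\mathrm T}\beta$ and (2). This gives
$$\bar J(\widehat\theta)-\bar J(c\theta^*)\ge\frac t{2c}\|\bar f-cf_t\|^2+\{\tau\sigma-\langle\Sigma\theta^*,\widehat\theta\rangle\}+\{m-\tau\sigma-1\}.$$
The left side is at most $o_p(1)$. The first two terms on the right are nonnegative, and the third is at least $-o_p(1)$. All three are therefore $o_p(1)$. With $c'=\sigma/\tau$,
$$\sigma(\widehat\theta-c'\theta^*)^2=2c'\{\tau\sigma-\langle\Sigma\theta^*,\widehat\theta\rangle\}=o_p(\tau^{-2}).$$
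The operator $T=\{t\Gamma(\Gamma+t)^{-1}\}^{1/2}$ satisfies $T^2\le\Gamma$ and $T^2\le t$. Thus
$$|c-c'|\,\|Tf_t\|\le\|\bar f-c'f_t\|_\Gamma+\sqrt t\,\|\bar f-cf_t\|=o_p(1/\tau).$$
Since $\|Tf_t\|^2=-tB'(t)/2\asymp\tau^2$, we get $c'/c\to1$ in probability. By (4),
$$\frac{S(\widehat\theta)}\tau=1+\frac{1+o_p(1)}{c\tau^2}=\kappa(1-\rho_2)+\rho_1+o_p(1).$$
The first claim follows from $\log\Phi(-x)\sim-x^2/2$.

If $\rho=0$, then for large $n$ the map $\eta\mapsto2c_n\eta/t_n$ is defined and continuous on $[0,\infty)$. It vanishes at zero and is unbounded, because $\beta_\eta=0$ for large $\eta$. Every $\lambda_2$ therefore has the form (3), with $\rho_1=\rho_2=0$. □

## 3. Rate for the linear part

A fixed linear part does not change the exponent. To measure its effect, we compare the error with that of $\widehat\theta^{(0)}$, the SVM fitted to the curves alone with the same $\lambda_1$. We add two assumptions.

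**(B1)** The quantities $p,\nu,\Omega$ are fixed, and $\mathbf g_0=0$.

**(B2)** We have $b<1$, and $\lambda_2$ is given by (3) with a fixed $\eta\ge0$.

**Theorem 2** *Under (A1)–(A4), (B1) and (B2), in probability,*
$$\frac{\mathrm{err}(\widehat\theta)}{\mathrm{err}(\widehat\theta^{(0)})}\to\exp\Big\{\|\kappa\beta_\eta-\beta_0/2\|_\Omega^2-\frac{\gamma^2}4\Big\},\qquad 2b(\kappa-1)(\log n)\,\widehat\beta\to\beta_\eta .$$
*For $\lambda_2=0$ the first limit is $\exp\{\kappa(\kappa-1)\gamma^2\}$. In that case $\widehat\beta$ is within $O_p(n^{-(1-b)/2+\epsilon})$ of a deterministic multiple of $\beta_0$, for every $\epsilon>0$.*

If $\beta_\eta=x\beta_0\ne0$, as for a single active covariate, the linear part helps when $x<1/\kappa$ and hurts when $x>1/\kappa$. The first equation in (3) explains why: the two parts share a fixed variance $\tau^2$. A unit of variance yields $\kappa$ units of mean in the functional part, but only one unit in an unpenalized linear part.

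**Proof of Theorem 2.** We first solve the population problem. For $\theta\ne0$ and $u=(m(\theta)-1)/\sigma(\theta)$,
$$\nabla R(\theta)=-\Phi(-u)EW+\Phi'(u)\Sigma\theta/\sigma(\theta).\tag{8}$$
Let $H(u)=\Phi'(u)/\Phi(-u)$, so that $H(u)^2=u^2+2+o(1)$ as $u\to\infty$. For large $u$, define
$$\eta(u)=\frac{\lambda_2}{\Phi(-u)},\qquad B(t(u))=H(u)^2-\|\beta_{\eta(u)}\|_\Omega^2,$$
$$\frac1{c(u)}=A(t(u))+\nu^{\mathrm T}\beta_{\eta(u)}-uH(u),\qquad\theta(u)=c(u)(f_{t(u)},\beta_{\eta(u)}).$$
This point has $\sigma=c(u)H(u)$ and $(m-1)/\sigma=u$. By (2) and (8), it minimizes the penalized population risk provided that
$$2\lambda_1=\Phi(-u)t(u)/c(u).\tag{9}$$

By Lemma 1, $1/c(u)\sim(\kappa-1)u^2$, and the right side of (9) is asymptotic to $C_0u^{1-2/(1-\omega)}e^{-u^2/2}$. These relations are uniform in $\lambda_2$, and $C_0$ depends only on $(\mu,\Gamma)$. By continuity, (9) has a root $u_1\sim\tau$. Then $t(u_1)\sim t_n$ and $c(u_1)\sim c_n$, so (3) and (9) give $\eta(u_1)\to\eta$.

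The same construction without the linear part gives a root $u_0\sim\tau$. Denote the two minimizers by $\theta_1,\theta_0$ and their ridge parameters by $t_{(1)},t_{(0)}$. Dividing the two versions of (9) shows that $u_1^2-u_0^2\to0$, and hence $H(u_1)^2-H(u_0)^2\to0$. It follows that
$$B(t_{(1)})-B(t_{(0)})\to-\|\beta_\eta\|_\Omega^2,\qquad A(t_{(1)})-A(t_{(0)})\to-\kappa\|\beta_\eta\|_\Omega^2 .$$
The second limit uses Cauchy's mean value theorem and $A'/B'\to\kappa$. Now
$$S(\theta_1)=\frac{A(t_{(1)})+\nu^{\mathrm T}\beta_{\eta(u_1)}}{H(u_1)},\qquad S(\theta_0)=\frac{A(t_{(0)})}{H(u_0)},$$
and both are asymptotic to $\kappa\tau$. Therefore
$$S(\theta_1)^2-S(\theta_0)^2\to2\kappa\{\nu^{\mathrm T}\beta_\eta-\kappa\|\beta_\eta\|_\Omega^2\}.\tag{10}$$

Next we show that $\|\widehat\theta-\theta_1\|\le\delta_n:=n^{-(1-b)/2+\epsilon}$ with probability tending to one, for any small $\epsilon>0$. Consider $\theta=(f,\beta)$ in the ball of radius $\delta_n$ about $\theta_1$. There, $\|\beta\|_\Omega\le\|f\|_\Gamma$ and $\Phi'(u)/\sigma\sim2\lambda_1/t_n$. Differentiating (8) in a direction $\Delta=(\Delta_f,\Delta_\beta)$ gives, for large $n$,
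$$\nabla^2R(\theta)[\Delta,\Delta]=\frac{\Phi'(u)}{\sigma}\big\{(m(\Delta)-u\dot\sigma)^2+\sigma(\Delta)^2-\dot\sigma^2\big\}\ge\lambda_1\min_{x\in\mathbb R}\sigma(\Delta-x\theta)^2,$$
where $\dot\sigma=\langle\Sigma\theta,\Delta\rangle/\sigma$. For every $x$,
$$\|\Delta_\beta\|_\Omega\le\|\Delta_\beta-x\beta\|_\Omega+|x|\|f\|_\Gamma\le2\sigma(\Delta-x\theta)+C\|\Delta_f\|.$$
Together with the ridge term, this makes the penalized risk $(\lambda_1/C)$-strongly convex on the ball. On the boundary it exceeds its minimum by at least $\lambda_1\delta_n^2/C$.

For $\theta$ in the ball, the losses at $\theta$ and $\theta_1$ both vanish outside $\mathcal B=\{\langle W,\theta_1\rangle\le1+\delta_n\|W\|\}$. Splitting according to whether $\|W\|\le\log n$ gives $E\|W\|^21_{\mathcal B}\le n^{-b+o(1)}$. By symmetrization and contraction (Ledoux and Talagrand, 1991),
$$E\sup_{\|\theta-\theta_1\|\le\delta_n}|(R_n-R)(\theta)-(R_n-R)(\theta_1)|\le4\delta_n\sqrt{E\|W\|^21_{\mathcal B}/n}=o(\lambda_1\delta_n^2).$$
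Convexity now places $\widehat\theta$ in the ball, where $S^2$ varies by $o(1)$. The same argument applies to $\widehat\theta^{(0)}$.

The error ratio follows from (10) and $\Phi(-x)\sim\Phi'(x)/x$. The claims about $\widehat\beta$ follow from the formula for $\theta_1$. □

## 4. Lower bound for convex monotone losses

We now allow any estimator that minimizes
$$\frac1n\sum_{i=1}^n\ell(\langle W_i,\theta\rangle)+\lambda_1\|f\|^2+\mathrm{pen}(\beta),\tag{11}$$
subject to the following assumption.

**(C1)** The loss $\ell:\mathbb R\to\mathbb R$ is convex and nonincreasing, $\mathrm{pen}:\mathbb R^p\to\mathbb R$ is convex, and $\lambda_1>0$. They are nonrandom but may depend on $n$ and on the distribution. A minimizer exists almost surely.

At a minimizer there are multipliers $a_i\ge0$, with $-na_i\in\partial\ell(\langle W_i,\widehat\theta\rangle)$, such that $\sum_ia_iW_i$ is a subgradient of the total penalty. In particular,
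$$2\lambda_1\widehat f=\sum_ia_iU_i.\tag{12}$$
We fix a measurable choice of $(\widehat\theta,a)$ as a function of $W_1,\dots,W_n$. Define
$$\Psi=\max_{0\le x\le1}\{\kappa(1-x^2)+\sqrt\rho\,x\}=\begin{cases}\kappa+\rho/(4\kappa),&\rho\le4\kappa^2,\\ \sqrt\rho,&\rho>4\kappa^2.\end{cases}$$

**Theorem 3** *Assume (A1)–(A3). For every $\epsilon>0$ there are $c>0$ and $n_0$ such that every estimator satisfying (C1) obeys*
$$P\{\mathrm{err}(\widehat\theta)\le n^{-\Psi^2-\epsilon}\}\le n^{-c}\qquad(n\ge n_0).$$

There is no restriction on $p$. By a union bound, a data-driven choice among $n^{o(1)}$ such estimators cannot improve the exponent either.

For $\rho=0$, the SVM with $b\ge1$ attains the bound. For $\rho>0$, take $\Omega=I$, and let $\nu$ have $\lfloor2\rho\log n\rfloor$ entries equal to $\pm1$ and the rest zero. Then $\beta_\eta=(1-\eta)\nu$ for $0<\eta<1$. With $b\ge1$ and $x=(1-\eta)\sqrt\rho<1$, Theorem 1 gives the exponent $\{\kappa(1-x^2)+\sqrt\rho\,x\}^2$. Thus $\Psi$ is sharp for every $\kappa$ and $\rho$.

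The Bayes error based on $Z$ alone is $n^{-\rho+o(1)}$. When $\rho\ge4\kappa^2$, no estimator satisfying (C1) improves on that exponent, although the curve determines the label.

The proof needs a pair of test functions and a property of the multipliers. Put $\chi=\cot(\pi\omega/4)=\tan(\pi|r|/2)$. With $x$ standing for the operator $\Gamma/t$, define
$$\varphi_t=\frac{\chi x-1}{1+x^2}\,\mu,\qquad\psi_t=\frac1t\,\frac{\chi+x}{1+x^2}\,\mu .$$
Then $\|\varphi_t\|\le C$, and
$$\mu=\Gamma\psi_t-\varphi_t,\qquad\chi\mu=t\psi_t+\Gamma\varphi_t/t.\tag{13}$$

**Lemma 3** *As $t\to0$,*
$$S(\psi_t)\sim\|\psi_t\|_\Gamma\sim\|\varphi_t\|_\Gamma/t\sim\chi S(\varphi_t)\asymp t^{(\omega-1)/2}.$$

**Proof of Lemma 3.** Let $I_j=\int_0^\infty x^{\omega-1+j}(1+x^2)^{-2}dx$. With $I_s=\pi/\{4\sin(\pi\omega/2)\}$ and $I_c=\pi/\{4\cos(\pi\omega/2)\}$, the beta integral gives
$$I_0=(2-\omega)I_s,\quad I_1=(1-\omega)I_c,\quad I_2=\omega I_s,\quad I_3=(1+\omega)I_c .$$
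The double-angle formula gives $2\chi I_s=(\chi^2-1)I_c$. Hence
$$\chi(I_2-I_0)+(\chi^2-1)I_1=0,$$
$$\chi^2I_1+2\chi I_2+I_3=\chi^2I_3-2\chi I_2+I_1=(\chi^2+1)I_c .$$
By Lemma 1, these identities say that $\langle\varphi_t,\psi_t\rangle=o(t^{\omega-1})$ and $\|\psi_t\|_\Gamma^2\sim\|\varphi_t\|_\Gamma^2/t^2\asymp t^{\omega-1}$. Now pair the first identity of (13) with $\psi_t$ and the second with $\varphi_t$. □

Let $\vartheta_1,\dots,\vartheta_k$ be nonrandom and orthonormal for $\langle\Sigma\cdot,\cdot\rangle$. When $a\ne0$, set
$$G_{ij}=\langle W_i-EW,\vartheta_j\rangle,\qquad\alpha=a\Big/\sum_ia_i,\qquad v=G^{\mathrm T}\alpha,\qquad w_j=\langle\Sigma\vartheta_j,\widehat\theta\rangle .$$
Write $|\cdot|$ for the Euclidean norm. The next lemma says that whenever the weighted noise $v$ is large, it points almost exactly opposite to $w$. The bound does not depend on the loss or the penalty.

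**Lemma 4** *For $0<\epsilon<1$ and $D>0$,*
$$P\{a\ne0,\ w\ne0,\ |v|\ge D,\ v^{\mathrm T}w\ge-(1-\epsilon)|v||w|\}\le2(25/\epsilon)^{2k}e^{-\epsilon^3D^2/256}.$$

**Proof of Lemma 4.** The residuals $W_i-\sum_jG_{ij}\Sigma\vartheta_j$ are independent of the standard Gaussian matrix $G$, and we condition on them. Let $V(G)$ be the minimum of (11). Use primes for quantities computed from a second matrix $G'$. Adding the subgradient inequalities for the losses and the penalty gives
$$V(G')-V(G)\ge\sum_ia_i\langle W_i-W_i',\widehat\theta'\rangle=a^{\mathrm T}(G-G')w'.\tag{14}$$

Set $\delta=\epsilon/8$, and take a $\delta$-net of the unit sphere with at most $(3/\delta)^k$ points. Fix net points $v_0,w_0$. Let $\mathcal A$ be the part of the event in the lemma on which $v/|v|$ and $w/|w|$ lie within $\delta$ of $v_0$ and $w_0$, respectively. Let $q=P(\mathcal A)>0$.

Split $\mathcal A$ at a conditional median of $V$. This gives subsets $\mathcal A_+$ and $\mathcal A_-$, each of probability at least $q/2$, on which $V$ is respectively at least and at most that median.

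Let $G''$ be an independent copy of $G$, and define
$$G'=-(1-\delta)Gv_0w_0^{\mathrm T}+G''\Big\{I-w_0w_0^{\mathrm T}+\sqrt{1-(1-\delta)^2}\,w_0w_0^{\mathrm T}\Big\}.$$
This is again a standard Gaussian matrix. If $G,G'\in\mathcal A$, then
$$
\begin{aligned}
\alpha^{\mathrm T}(G-G')\frac{w'}{|w'|}&\ge|v|\{-1+\epsilon-2\delta+(1-\delta)(1-\delta^2/2)^2\}-|G''^{\mathrm T}\alpha|\\
&\ge\epsilon D/2-|G''^{\mathrm T}\alpha|.
\end{aligned}
$$
By (14), the left side is nonpositive when $G\in\mathcal A_+$ and $G'\in\mathcal A_-$. The vector $\alpha$ is independent of $G''$ and has $|\alpha|\le1$. The chi-square moment generating function at $1/4$ therefore gives
$$P(G\in\mathcal A_+,\,G'\in\mathcal A_-)\le2^{k/2}e^{-\epsilon^2D^2/16}.\tag{15}$$

For a lower bound we use reverse hypercontractivity (Borell, 1982; see Mossel et al., 2006, for the two-function form). If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $(1-\delta)I$, then all nonnegative $F_1,F_2$ satisfy
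$$E[F_1(\xi)F_2(\xi')]\ge\{E F_1(\xi)^\delta\,EF_2(\xi')^\delta\}^{1/\delta}.$$
Take $\xi=-Gv_0$ and $\xi'=G'w_0$. The remaining components $G(I-v_0v_0^{\mathrm T})$ and $G'(I-w_0w_0^{\mathrm T})$ are independent of each other and of $(\xi,\xi')$. Let $F_1=P(G\in\mathcal A_+\mid\xi)$ and $F_2=P(G'\in\mathcal A_-\mid\xi')$. Since $F_j^\delta\ge F_j$, the left side of (15) is at least $(q/2)^{2/\delta}$.

Thus $q\le2^{1+k\delta/4}e^{-\epsilon^3D^2/256}$. Summing over pairs of net points proves the lemma. □

**Proof of Theorem 3.** Put $L=\sqrt{2\log n}$ and fix a small $\delta>0$. It suffices to prove
$$S(\widehat\theta)\le\{\Psi+C\delta+o(1)\}L\tag{16}$$
outside an event of probability $n^{-c}$, where $C$ does not depend on $\delta$. Write $\widehat\theta=(\bar f,\beta)$, $\sigma=\sigma(\widehat\theta)$ and $d=\mathbf g_0^{\mathrm T}\beta$, so that $\|d\|\le C\sigma$.

Since $\nu^{\mathrm T}\beta\le\gamma\sigma$ and $\Psi\ge\sqrt\rho$, inequality (16) holds whenever
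$$\langle\mu,\bar f\rangle\le\{C\delta+o(1)\}L\sigma.\tag{17}$$
This covers $a=0$, when $\bar f=d$. Otherwise, (12) allows us to rescale $\widehat\theta$ by a positive factor so that $\bar f=\sum_i\alpha_iU_i+d$. The rescaling changes neither $S$ nor $w/|w|$.

*Step 1: a small space of test functions.* Choose a constant $t_+\le\delta^4$ such that $A\le(\kappa+\delta)B$ on $(0,t_+]$. Define $t_-$ by $B(t_-)=64L^2$, and let $q_t=\Gamma(\Gamma+t)^{-2}\mu$. Let $\mathcal E$ be the span of the following functions:

- the mean $\mu$;
- $\varphi_t,\psi_t$ at two values $t\to0$ for which $S(\varphi_t)=\delta L$ and $S(\varphi_t)=2L$;
- $f_t,q_t$ on the grid $t=t_-(1+\delta^2)^j\le t_+$, $j\ge0$.

Take $\vartheta_1,\dots,\vartheta_{k-1}$ to span $\mathcal E\times\{0\}$. Take $\vartheta_k=(0,\beta_0/\gamma)$, or any unit vector of the linear part if $\gamma=0$. Then $k=O(\log\log n)$, $|w|\le\sigma$ and $\nu^{\mathrm T}\beta=\gamma w_k$. Let $v_f,w_f$ denote the first $k-1$ coordinates of $v,w$.

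The vector $v$ is a convex combination of the rows of $G$. Gaussian concentration and a union bound give $|v|\le(1+\delta)L$ outside an event of probability $n^{-\delta}$. Apply Lemma 4 with $\epsilon=\delta^4/2$ and $D=\delta L$. Outside a further event of polynomially small probability,
$$\Big|\frac v{|v|}+\frac w{|w|}\Big|\le\delta^2\quad\text{whenever }|v|\ge\delta L\text{ and }w\ne0.\tag{18}$$
We work outside these two events.

*Step 2: degenerate cases.* For either of the two pairs $\varphi_t,\psi_t$, identity (13) gives
$$\langle\mu,\bar f\rangle\le\|\psi_t\|_\Gamma|w_f|-\|\varphi_t\|_\Gamma\{S(\varphi_t)-|v|\}+C\sigma .$$
By Lemma 3, the first pair proves (17) if $|v|\le\delta L$. The second pair proves it if $|w_f|\le\delta\sigma$. We may therefore assume that $|v|>\delta L$ and $|w_f|>\delta\sigma$.

Put $t_*=|w|/|v|$. If $t_*>t_+$, then $\sigma\ge t_+\delta L$. In that case $\langle\mu,\bar f\rangle\le\|\mu\|^2+\|\mu\|_\Gamma|v|+C\sigma$ again gives (17). So we may also assume $t_*\le t_+$.

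*Step 3: the main case.* For $g\in\mathcal E$ and $t>0$, the representation of $\bar f$ gives
$$|\langle g,(\Gamma+t)\bar f\rangle-t\langle g,\mu\rangle|\le\|g\|_\Gamma|w_f+tv_f|+Ct\|g\|\sigma .$$
Apply this to $g=q_t$ and $g=f_t$ at a grid point. We have $(\Gamma+t)q_t=\Gamma f_t$ and $\langle q_t,\mu\rangle=B(t)$. Also $\|q_t\|_\Gamma^2\le B(t)$, $t\|q_t\|^2\le B(t)$ and $t\|f_t\|\le\|\mu\|$. Using $\sqrt t\,\sigma\le\delta|w_f|$, we obtain
$$t\sqrt{B(t)}\le(1+C\delta)|w_f|+|w_f+tv_f|,\tag{19}$$
$$\langle\mu,\bar f\rangle\le tA(t)+\sqrt{B(t)}\,|w_f+tv_f|+C\sigma.\tag{20}$$

At $t=t_-$, inequality (19) implies $8t_-L\le3|w_f|+2t_-L$. Hence $t_*\ge t_-$, and there is a grid point with $t\le t_*\le(1+\delta^2)t$. At that point, (18) gives
$$|w_f+tv_f|\le2\delta^2|w|\le2\delta|w_f|.$$
Substituting in (19) and then in (20) yields
$$\langle\mu,\bar f\rangle\le(\kappa+C\delta)\frac{|w_f|^2}t+C\sigma\le(\kappa+C\delta)L\frac{|w_f|^2}{|w|}+C\sigma .$$
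With $x=|w_k|/|w|$, it follows that
$$m(\widehat\theta)\le|w|\{(\kappa+C\delta)L(1-x^2)+\gamma x\}+C\sigma .$$
Since $|w|\le\sigma$, this proves (16). None of the constants depends on $\ell$, $\mathrm{pen}$ or $\lambda_1$. □

## 5. Discussions on assumption (C1)

Monotonicity alone already forces a polynomial rate. It places the slope in the cone
$$\mathcal C=\Big\{\sum_ia_iU_i:\ a_i\ge0\Big\}.$$
This holds for every data-dependent tuning of (1), and at every stationary point of (11) for a differentiable nonincreasing loss, convex or not. The best exponent in this cone can also be found exactly.

**Proposition 1** *Under (A1)–(A3), with $\chi=\tan(\pi|r|/2)$,*
$$\inf_{f\in\mathcal C,\ \beta=0}\mathrm{err}=n^{-\chi^2+o_p(1)},\qquad\inf_{f\in\mathcal C,\ \beta\in\mathbb R^p}\mathrm{err}\ge n^{-\chi^2-\rho-o_p(1)}.$$

**Proof of Proposition 1.** Choose $t\to0$ with $S(\varphi_t)=(1+\epsilon)\sqrt{2\log n}$. With probability tending to one, $\langle U_i,\varphi_t\rangle>0$ for all $i$. Then (13) gives, for every $f\in\mathcal C$ and every $\beta$,
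$$m(\theta)\le\|\psi_t\|_\Gamma\|\bar f\|_\Gamma+\gamma\|\beta\|_\Omega+C\sigma(\theta).$$
The Cauchy–Schwarz inequality and Lemma 3 give both lower bounds on the error.

For attainment, use blocks of size $N=\lfloor n^{1-\epsilon}\rfloor$, and choose $t\to0$ with $\|\varphi_t\|_\Gamma=\chi t\tau_N$. In each block select the $U_i$ that minimizes $\langle U_i,\varphi_t\rangle$. By Gaussian regression on this score, the selected vector has bounded variance in $L^2$ and mean
$$\mu-\tau_N\Gamma\varphi_t/\|\varphi_t\|_\Gamma=t\psi_t/\chi .$$
The average $f\in\mathcal C$ of the selected vectors is thus within $O_p(n^{-\epsilon/2})$ of $t\psi_t/\chi$. Since $t$ has the order of a power of $1/\log n$, Lemma 3 gives $S(f)=(1+o_p(1))\chi\tau_N$. Let $\epsilon\to0$. □

We have $\chi>\kappa$, so Theorem 3 cannot be deduced from the signs of the multipliers. The attaining weights use $(\mu,\Gamma)$, and we do not claim that a nonconvex loss produces them.

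Without monotonicity the polynomial limit disappears. The next statement is in the spirit of Tsigler et al. (2025) and is included for comparison.

**Proposition 2** *Assume (A1) and (A2). Fit (11) to the curves alone with $\ell(x)=(1-x)^2$ and $\lambda_1=1/n$. Then*
$$-\log\mathrm{err}=(1+o_p(1))\,\kappa A(1/n)/2,\qquad\text{where }A(1/n)\asymp n^{-1-2r}.$$

**Proof of Proposition 2.** Let $t=1/n$, and let $\bar U,\widehat\Gamma$ be the sample mean and covariance of the $U_i$. The estimator is a positive multiple of $\widetilde f=(\widehat\Gamma+t)^{-1}\bar U$.

With $Q=(\Gamma+t)^{-1/2}$, dominated convergence gives $\mathrm{tr}(Q\Gamma Q)=o(n)$. Hence $\|Q(\bar U-\mu)\|=o_p(1)$. For Gaussian data whose covariance has norm at most one and trace $D$, the sample covariance has expected operator-norm error at most $C(\sqrt{D/n}+D/n)$ (Koltchinskii and Lounici, 2017). Thus $\|Q(\widehat\Gamma+t)Q-I\|=o_p(1)$.

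It follows that $\|Q^{-1}(\widetilde f-f_t)\|=o_p(\sqrt{A(t)})$. Therefore $S(\widetilde f)^2=(1+o_p(1))A(t)^2/B(t)$, and Lemma 1 applies. □

In the Brownian example $A(t)\sim1/(2\sqrt t)$, which gives the constant quoted in the introduction.

## 6. Discussions on the RKHS setting

We have determined the error exponent of the functional partially linear SVM under (A1)–(A4), and shown that changing to another convex monotone loss cannot improve its best exponent when $\rho=0$. The rates concern the error conditional on the training sample and hold in probability. We make no claim about its expectation or about non-Gaussian classes.

Zhang, Zhao and Lian (2022) also consider the penalty $\|f\|_{\mathcal H}^2$ for an RKHS with kernel operator $K$, and reduce it to (1) by replacing $X$ with $K^{1/2}X$. Our theorems transfer in the same way. Assumption (A2) is then imposed on $(K^{1/2}\mu,K^{1/2}\Gamma K^{1/2})$, and (A3) uses the RKHS norm.

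Suppose that $K=\Gamma^q$ with $q\ge1$. Integration by parts in (A2) gives
$$\sum_{j:\,s_j^{1+q}\le t}s_j^q\mu_j^2\sim\frac{c_\mu\omega}{\omega+q}\,t^{(\omega+q)/(1+q)}.$$
Hence $\kappa$ becomes $(1+q)/(\omega+q)$, which decreases to one as $q$ grows. A smoother kernel therefore slows the classifier. In the Brownian example, penalizing $\int(f')^2$ subject to $f(0)=0$ corresponds to $q=1$, and the best rate changes from $n^{-4+o_p(1)}$ to $n^{-16/9+o_p(1)}$.

## References

J. R. Berrendero, A. Cuevas, and J. L. Torrecilla. On the use of reproducing kernel Hilbert spaces in functional classification. *Journal of the American Statistical Association*, 113:1210–1218, 2018.

C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

V. Cabannes and S. Vigogna. A case of exponential convergence rates for SVM. In *AISTATS*, 2023.

Y. Cao, Q. Gu, and M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. In *NeurIPS*, 2021.

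A. Delaigle and P. Hall. Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society Series B*, 74:267–286, 2012.

V. Goodman. Characteristics of normal samples. *Annals of Probability*, 16:1281–1290, 1988.

H. Huang and Q. Yang. Large dimensional analysis of general margin based classification methods. *Journal of Statistical Mechanics*, 2021.

V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23:110–133, 2017.

D. Kraus and M. Stefanucci. Classification of functional fragments by regularized linear classifiers with domain selection. *Biometrika*, 106:161–180, 2019.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

X. Mai and Z. Liao. High dimensional classification via regularized and unregularized empirical risk minimization: Precise error and optimal loss. arXiv:1905.13742, 2019.

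S. Minsker, M. Ndaoud, and Y. Shen. Classification in the high dimensional anisotropic mixture framework: A new take on robust interpolation. *Journal of Machine Learning Research*, 26:1–39, 2025.

E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, 154:299–336, 2006.

J. S. Nath and C. Bhattacharyya. Maximum margin classifiers with specified false positive and false negative error rates. In *SIAM International Conference on Data Mining*, 2007.

I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35:575–607, 2007.

A. Tsigler, L. F. O. Chamon, S. Frei, and P. L. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966, 2025.

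R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

T. Wakayama and M. Imaizumi. Fast convergence on perfect classification for functional data. arXiv:2104.02978, 2021.

T. Zhang. Convergence of large margin separable linear classification. In *NeurIPS*, 2000.

Y. Zhang, Y.-Y. Zhao, and H. Lian. Statistical rates of convergence for functional partially linear support vector machines for classification. *Journal of Machine Learning Research*, 23:1–24, 2022.
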